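# Recovering the released projection from the equilibrium resolvent: exact minimax errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Liou and Kang removed the metric projection $P_C$ from two minimization algorithms by letting the resolvent $T_r$ of an equilibrium bifunction do its work. We ask how accurately the projection of a point can be recovered from $N$ values of this resolvent, when $r$ is fixed and $C$ is otherwise inaccessible. In an infinite-dimensional Hilbert space we determine the exact minimax error, over deterministic and randomized methods, for every $N$ and every concave modulus bounding the decrease of the bifunction at the projected point. This is done for monotone bifunctions and for bifunctions generated by a convex function. For bifunctions bounded by $\Delta$, the two errors are $\sqrt{r\Delta/N}$ and $\sqrt{r\Delta}/N$. For $L$-Lipschitz convex functions, the error is asymptotic to $\pi rL/N^2$. The same arguments answer a question of Sakabe on convex combinations of gradients.

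**MSC:** 47H05; 47J25; 90C25; 90C60

**Keywords:** metric projection; equilibrium problem; resolvent; minimum-norm point; oracle complexity

## 1 Introduction

This paper is concerned with the problem of finding the point $p=P_Cy$, that is,

$$p\in C,\qquad \|p-y\|=\min_{x\in C}\|x-y\|. \tag{1.1}$$

Here $y$ is a given point of a real Hilbert space $H$, and the nonempty closed convex set $C$ is accessible only through the resolvent of a monotone bifunction $F:C\times C\to\mathbb R$. This resolvent sends $v\in H$ to the point $c=T_rv\in C$ such that

$$rF(c,x)\ge\langle v-c,x-c\rangle,\quad\forall x\in C. \tag{1.2}$$

The parameter $r>0$ is fixed. Two considerations lead to this problem.

**Reason 1** To find the minimum-norm common solution of a fixed point problem and an equilibrium problem, Yao and Liou [1] used the net

$$x_t=\mu P_C\bigl[(1-t)Sx_t\bigr]+(1-\mu)T_r(x_t-rAx_t),$$

with $S$ nonexpansive and $A$ inverse-strongly monotone. Since $P_C$ may be expensive, Yao, Liou and Kang [2] converted it into

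$$x_t=\mu Sx_t+(1-\mu)T_r\bigl((1-t)x_t-rAx_t\bigr).$$

The projection has disappeared, but $T_r$ still maps $H$ into $C$, and $T_r=P_C$ when $F=0$. How much weaker than $P_C$ can this remaining operation be? The cost of solving (1.1) with $T_r$ alone answers that question.

**Reason 2** A nonexpansive gradient of a convex function is a proximal mapping. Thus (1.1) is closely related to finding the minimum-norm point in the closure of the range of a gradient. When that point is nonzero, it certifies that the function is unbounded below.

We recall the closest earlier results. Pazy [3] proved that the normalized Picard iterates of a nonexpansive mapping determine its infimal displacement vector. Park and Ryu [4] obtained the error $O(1/N)$, with a matching lower bound, when this vector is attained. Jia, Shehu and Yao [5] studied the minimax optimality of averaged reflections for the residual of a solvable monotone inclusion.

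For smooth convex functions with a minimizer, Nesterov [6] constructed convex combinations of $N$ gradients with norm $O(1/N^2)$. Kim and Fessler [7] found a single gradient of norm $O(1/N)$ under a bound on the initial function gap. Sakabe [8] proved that Nesterov's method approaches the minimum-norm point of the gradient range at the rate $O(1/N)$, under a corresponding bound which allows unbounded functions. He left open whether the bound of [7] remains optimal when convex combinations of gradients are allowed [8, Section 1.1].

**Remark 1.1** These results do not determine the cost of (1.1). The hypotheses of [2] do not force $p$ to be a value of $T_r$, as the rate in [4] would require, and $T_r$ need not be a gradient. They do imply that

$$-F(p,x)\le\omega\bigl(\|x-p\|\bigr),\quad\forall x\in C, \tag{1.3}$$

for some concave nondecreasing function $\omega$, since $F(p,\cdot)$ has a continuous affine minorant. We therefore seek the best possible error for each such $\omega$.

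Our first algorithm is the normalized Picard iteration of [3, 4], applied to $I-2T_r+2y$:

$$v_1=y,\qquad c_k=T_rv_k,\qquad v_{k+1}=v_k+2(y-c_k),\qquad x_N=\frac1N\sum_{k=1}^Nc_k. \tag{1.4}$$

We show that, under (1.3), its error is at most the positive root of

$$N\rho^2=r\omega(\rho),$$

and that in infinite dimensions no method has a smaller worst-case error. The case of linear $\omega$ corresponds to [4].

Our second algorithm treats $F(x,x')=\varphi(x')-\varphi(x)$ with $\varphi$ convex. Its coefficients come from a convex program in $N$ variables, and it too is exactly optimal for every $\omega$ and $N$. To our knowledge these exact values are new, already for bounded and for Lipschitz $\varphi$. Our lower bounds place no span restriction on the queries or the output.

## 2 Preliminaries

As in [2], all bifunctions are subject to the following conditions:

(H1) $F$ vanishes on the diagonal of $C\times C$;

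(H2) $F(x,x')+F(x',x)\le0$ on $C\times C$;

(H3) $\limsup_{t\downarrow0}F((1-t)x+tx'',x')\le F(x,x')$ whenever $x,x',x''\in C$;

(H4) every function $F(x,\cdot)$ is convex and lower semicontinuous.

The projection $p=P_Cy$ satisfies

$$\langle p-y,x-p\rangle\ge0,\quad\forall x\in C. \tag{2.1}$$

A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which is positive on $(0,\infty)$. Positive constants are allowed. Concavity gives

$$\omega(\theta t)\ge\theta\omega(t),\quad 0\le\theta\le1. \tag{2.2}$$

Hence $\omega(t)/t^2$ decreases strictly and continuously from $\infty$ to $0$ on $(0,\infty)$. For $m>0$, we write $\rho(m)$ for the unique positive root of $m\rho^2=r\omega(\rho)$. By (2.2),

$$\rho(m/\lambda)\le\lambda\rho(m),\quad\lambda\ge1. \tag{2.3}$$

Let $\mathcal M(\omega)$ be the class of pairs $(C,F)$ satisfying (H1)-(H4) and (1.3). Let $\mathcal P(\omega)$ be the subclass in which $F(x,x')=\varphi(x')-\varphi(x)$ for a lower semicontinuous convex function $\varphi:C\to\mathbb R$.

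An *$N$-step method* chooses $v_1,\dots,v_N\in H$ in succession, receives $c_k=T_rv_k$, and returns a point $x_N\in H$. Each choice is a measurable function of the earlier answers and a random seed. The method knows $y$, $r$ and the class $\mathcal K$ of admissible pairs. The minimax error is

$$\operatorname{Err}_N(\mathcal K)=\inf_{\text{methods}}\ \sup_{(C,F)\in\mathcal K}\mathbb E\|x_N-P_Cy\|.$$

Three known results will be used.

**Lemma 2.1** ([9]) *Under* (H1)-(H4), *inequality* (1.2) *has exactly one solution $c\in C$ for every $v\in H$, and $T_r$ is firmly nonexpansive.*

**Lemma 2.2** ([10, Sections VI.4.4 and VII.2.2]) *Let $U\subset\mathbb R^N$ be open and convex, and let $\Sigma$ be a compact metric space. Let $Y:U\to\mathbb R$ be convex and differentiable, and let $G:U\times\Sigma\to\mathbb R$ be continuous and convex in its first variable. Suppose that $\max_zG(\cdot,z)$ is negative somewhere and that $a$ minimizes $Y$ subject to $\max_zG(a,z)\le0$. Then*

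$$-\nabla Y(a)\in\sum_i\mu_i\,\partial_aG(a,z^i)$$

*for finitely many $\mu_i\ge0$ and $z^i\in\Sigma$ with $G(a,z^i)=0$.*

**Lemma 2.3** ([11, Theorem 18.15]) *A continuous convex function $h:H\to\mathbb R$ has a nonexpansive gradient if and only if $\varphi=h^*-\frac12\|\cdot\|^2$ is convex. In that case $c=\nabla h(v)$ is equivalent to $v-c\in\partial\varphi(c)$.*

## 3 Main results

We first analyze (1.4) and construct examples on which no method does better. We then treat bifunctions generated by convex functions. The following assumptions are in force:

(1) $H$ is an infinite-dimensional real Hilbert space;

(2) $y\in H$, $r>0$ and an integer $N\ge1$ are fixed;

(3) $\omega$ is a modulus.

Only the lower bounds use the assumption on the dimension. In the proofs we translate so that $y=0$.

The first theorem rests on two propositions.

**Proposition 3.1** *For every pair $(C,F)$ satisfying* (H1)-(H4), *algorithm* (1.4) *gives $x_N\in C$ and*

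$$N\|x_N-p\|^2\le-rF(p,x_N). \tag{3.1}$$

*In particular, $\|x_N-p\|=o(N^{-1/2})$ as $N\to\infty$.*

*Proof* Put $W_k=\sum_{j\le k}(c_j-p)$ and $W_0=0$. From (1.4),

$$c_k-v_k=W_{k-1}+W_k+(2k-1)p.$$

Taking $x=p$ in (1.2) and using (2.1), we get

$$rF(c_k,p)\ge\langle c_k-v_k,c_k-p\rangle\ge\|W_k\|^2-\|W_{k-1}\|^2.$$

Summation, (H2) and (H4) give

$$N^2\|x_N-p\|^2=\|W_N\|^2\le-r\sum_{k=1}^NF(p,c_k)\le-rNF(p,x_N).$$

This is (3.1). Since $F(p,\cdot)$ has a continuous affine minorant, (3.1) implies $x_N\to p$. Lower semicontinuity and (H1) then give $\limsup_N(-F(p,x_N))\le0$, which proves the last assertion. □

Next we describe the examples. They use the hidden directions of Nemirovsky and Yudin [12] and, like the exact lower bound of Drori [13], an orthogonal system of possible answers.

For $a\in(0,\infty)^N$, put

$$E(a)=\Bigl(\sum_{k=1}^N\frac1{a_k}\Bigr)^{-1/2}.$$

By the Cauchy-Schwarz inequality,

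$$\min\Bigl\{\sum_ka_kz_k^2:\ \sum_kz_k=m\Bigr\}=m^2E(a)^2. \tag{3.2}$$

Let $V\ge0$, and let $g=(g_{ij})$ be a skew-symmetric matrix of order $N+1$ such that

$$g_{ij}-g_{ik}>a_k\delta_{ik},\quad 1\le i\le k<j\le N+1, \tag{3.3}$$

where $\delta_{ik}$ is the Kronecker symbol. Take points $s_1,\dots,s_N$ and $s_{N+1}=p$ for which $p-y,s_1-p,\dots,s_N-p$ are pairwise orthogonal, with

$$\|p-y\|=V,\qquad\|s_k-p\|^2=a_k.$$

Define

$$C=\operatorname{conv}\{s_1,\dots,s_{N+1}\},\qquad F(x,x')=\frac1r\sum_{i,j}g_{ij}z_iz'_j,$$

where $z,z'$ are the barycentric coordinates of $x,x'$. We call such a pair a *realization* of $(a,g,V)$. Its bifunction is antisymmetric, continuous and affine in each variable, so (H1)-(H4) hold. Also $P_Cy=p$.

**Proposition 3.2** *For every $N$-step method and every $\delta\in(0,1)$, there is a realization of $(a,g,V)$ on which, with probability at least $1-\delta$, all answers belong to $\operatorname{conv}\{s_1,\dots,s_N\}$ and*

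$$\|x_N-p\|\ge\frac{VE(a)}{\sqrt{V^2+E(a)^2}}-\delta.$$

*Consequently, if $\mathcal K$ contains all realizations of $(a,g,V)$ for all $V$, then $\operatorname{Err}_N(\mathcal K)\ge E(a)$.*

*Proof* The prescribed inner products are

$$\langle s_i,s_j\rangle=V^2\ \ (i\ne j),\qquad\|s_k\|^2=V^2+a_k\ \ (k\le N),\qquad\|p\|^2=V^2. \tag{3.4}$$

In particular, $s_1,\dots,s_N$ are linearly independent. The Gram-Schmidt process gives numbers $\gamma_{ki}$, with $\gamma_{kk}>0$ for $k\le N$, such that

$$s_k=\sum_{i\le k}\gamma_{ki}\xi_i,\quad 1\le k\le N+1,$$

defines a realization for every orthonormal system $\xi_1,\dots,\xi_{N+1}$. The last coefficient $\gamma=\gamma_{N+1,N+1}$ is the distance from $p$ to $\operatorname{span}\{s_1,\dots,s_N\}$. By (3.2),

$$\gamma^2=\min_{m\in\mathbb R}\bigl[(1-m)^2V^2+m^2E(a)^2\bigr]=\frac{V^2E(a)^2}{V^2+E(a)^2}.$$

Let $\tau>0$ be the least difference between the two sides of (3.3). Choose $\kappa\in(0,\delta]$ with $\kappa\sqrt{N+1}\operatorname{diam}C\le\tau$. Note that the diameter depends only on $a$.

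For $k\le N$, let $T^{(k)}$ be the resolvent of the restriction of $F$ to $C_k=\operatorname{conv}\{s_1,\dots,s_k\}$. It depends only on $\xi_1,\dots,\xi_k$. We claim that

$$\max_{i\ge k}|\langle v,\xi_i\rangle|\le\kappa\quad\Longrightarrow\quad T_rv=T^{(k)}v. \tag{3.5}$$

Let $j>k$. By (3.4), $s_j-s_k$ is orthogonal to $s_1,\dots,s_{k-1}$, so it lies in $\operatorname{span}\{\xi_k,\dots,\xi_{N+1}\}$. Hence $|\langle v,s_j-s_k\rangle|\le\tau$. Write $c=T^{(k)}v=\sum_{i\le k}z_is_i$. The affine function

$$\Psi(x)=rF(c,x)+\langle c-v,x-c\rangle$$

is nonnegative on $C_k$. From (3.3) and (3.4),

$$\Psi(s_j)-\Psi(s_k)=\sum_{i\le k}z_i(g_{ij}-g_{ik})-a_kz_k-\langle v,s_j-s_k\rangle\ge0.$$

Thus $\Psi\ge0$ at every vertex of $C$, and Lemma 2.1 gives (3.5).

Now fix an orthonormal sequence $\{e_m\}$ in $H$. We simulate the method, answering its $k$th query by $T^{(k)}v_k$, and denote its output by $v_{N+1}$. Once $\xi_1,\dots,\xi_{k-1}$ have been fixed, $v_k$ is a well-defined random vector. For each seed, Bessel's inequality gives $\sup_{m\ge M}|\langle v_k,e_m\rangle|\to0$ as $M\to\infty$. We can therefore choose deterministic indices $m_1<\dots<m_{N+1}$ successively, setting $\xi_k=e_{m_k}$, so that

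$$\mathbb P\Bigl(\sup_{m\ge m_k}|\langle v_k,e_m\rangle|>\kappa\Bigr)\le\frac{\delta}{N+1},\quad 1\le k\le N+1.$$

With probability at least $1-\delta$, none of these events occurs. In that case (3.5) shows inductively that the simulation is the true run on the resulting realization. Its answers lie in $C_N$, and

$$\|x_N-p\|\ge\langle p-x_N,\xi_{N+1}\rangle\ge\gamma-\delta.$$

Letting $\delta\to0$ and $V\to\infty$ proves the last assertion. □

For deterministic methods, dimension $2N+2$ suffices in this proof: choose $\xi_k$ orthogonal to $\xi_1,\dots,\xi_{k-1},v_1,\dots,v_k$.

We can now state the first main result.

**Theorem 3.3** *We have*

$$\operatorname{Err}_N\bigl(\mathcal M(\omega)\bigr)=\rho(N),$$

*and algorithm* (1.4) *attains this value for all $\omega$ and $N$ simultaneously. For the class of pairs satisfying* (H1)-(H4) *and $|F|\le\Delta$ on $C\times C$, where $\Delta>0$, the minimax error is exactly $\sqrt{r\Delta/N}$.*

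*Proof* Inequalities (3.1) and (1.3) give $\|x_N-p\|\le\rho(N)$.

For the lower bound, write $\rho=\rho(N)$ and fix $\theta\in(0,1)$. Take

$$a_k=N\theta^2\rho^2,\qquad g_{ij}=N\theta^2\rho^2\operatorname{sgn}(j-i)+\theta(1-\theta)\rho^2(j-i).$$

Then (3.3) holds, $E(a)=\theta\rho$, and $|g_{ij}|\le N\theta\rho^2=\theta r\omega(\rho)$.

Consider any realization. For $x\in C$, put $m=z_1+\dots+z_N\in[0,1]$. By (3.2), $\|x-p\|\ge m\theta\rho$. Hence (2.2) gives

$$-F(p,x)\le m\theta\omega(\rho)\le\omega(m\theta\rho)\le\omega\bigl(\|x-p\|\bigr).$$

The realization thus belongs to $\mathcal M(\omega)$. Proposition 3.2 gives the lower bound $\theta\rho$, and we let $\theta\to1$.

Finally, every pair with $|F|\le\Delta$ belongs to $\mathcal M(\omega)$ for $\omega\equiv\Delta$, and the above realizations then satisfy $|F|\le\Delta$. This proves the second statement. □

**Remark 3.4** If (1.3) is strengthened to $|F(x,x')|\le\omega(\|x-x'\|)$ on all of $C\times C$, our argument determines the minimax error for general $\omega$ only within a factor $2$. Indeed, the above realizations satisfy $|F|\le\omega(\rho)$ and

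$$|F(x,x')|=\Bigl|\sum_{j\le N}(z'_j-z_j)\bigl(F(x,s_j)-F(x,p)\bigr)\Bigr|\le\frac{2\omega(\rho)}{\rho}\|x-x'\|.$$

So $|F(x,x')|\le2\omega(\|x-x'\|)$. Applying the construction to $\omega/2$ and using (2.3), we find that the error for the smaller class lies between $\rho(N)/2$ and $\rho(N)$.

We turn to $\mathcal P(\omega)$. Extend $\varphi$ by $+\infty$ outside $C$. Then (1.2) means $v-c\in r\partial\varphi(c)$, so $T_r$ is the proximal mapping of $r\varphi$.

**Algorithm 3.5** Let $w\in(0,\infty)^N$. Let $Q=(q_{kj})$ be a symmetric $N\times N$ matrix with nonnegative entries whose diagonal $q_k=q_{kk}$ is positive. Put $q_0=0$ and $u_0=0$. For $k=1,\dots,N$, compute

$$\begin{cases}v_k=y+\dfrac1{q_k}\Bigl(q_{k-1}u_{k-1}-2\displaystyle\sum_{j<k}q_{kj}(c_j-y)\Bigr),\\[2mm] c_k=T_rv_k,\qquad u_k=v_k-c_k.\end{cases} \tag{3.6}$$

Return $x_N=\sum_kw_kc_k\big/\sum_kw_k$.

**Proposition 3.6** *Let $\varphi:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and run* (3.6) *with the proximal mapping of $r\varphi$. If $p\in\operatorname{dom}\varphi$ and $\langle p-y,c_k-p\rangle\ge0$ for all $k$, then*

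$$\sum_{k,j}q_{kj}\langle c_k-p,c_j-p\rangle+\sum_kq_k\langle p-y,c_k-p\rangle\le r\sum_k(q_k-q_{k-1})\bigl(\varphi(p)-\varphi(c_k)\bigr). \tag{3.7}$$

*Proof* From (3.6),

$$q_{k-1}u_{k-1}-q_ku_k=q_kc_k+2\sum_{j<k}q_{kj}c_j.$$

Take the inner product with $c_k-p$ and sum over $k$. The right side becomes

$$\sum_{k,j}q_{kj}\langle c_k-p,c_j-p\rangle+\sum_k\Bigl(q_k+2\sum_{j<k}q_{kj}\Bigr)\langle p,c_k-p\rangle,$$

which is at least the left side of (3.7). Put $c_{N+1}=p$. Since $u_k\in r\partial\varphi(c_k)$, summation by parts gives

$$\begin{aligned}\sum_k\langle q_{k-1}u_{k-1}-q_ku_k,c_k-p\rangle&=\sum_kq_k\langle u_k,c_{k+1}-c_k\rangle\\&\le r\sum_kq_k\bigl(\varphi(c_{k+1})-\varphi(c_k)\bigr).\end{aligned}$$

The last expression equals the right side of (3.7). □

Let $\Sigma$ be the simplex of probability vectors in $\mathbb R^N$. For $z\in\Sigma$, write $Z_k=z_1+\dots+z_k$. Call $a\in(0,\infty)^N$ *admissible* if

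$$\sum_ka_kZ_k\le r\omega\Bigl(\Bigl(\sum_ka_kz_k^2\Bigr)^{1/2}\Bigr),\quad\forall z\in\Sigma, \tag{3.8}$$

and put

$$E_N=\sup\{E(a):a\text{ is admissible}\}.$$

In our second main result, a solution of this program supplies the worst example and its multipliers supply the best algorithm. Reading an algorithm off such multipliers follows an idea of Drori and Taylor [14].

**Theorem 3.7** *We have*

$$\operatorname{Err}_N\bigl(\mathcal P(\omega)\bigr)=E_N.$$

*Algorithm* 3.5 *attains this value with coefficients depending only on $r$, $\omega$ and $N$. The minimax error is unchanged if one also requires*

$$|\varphi(x)-\varphi(x')|\le\omega\bigl(\|x-x'\|\bigr),\quad\forall x,x'\in C. \tag{3.9}$$

*Proof* The function $\psi(t)=r\omega(\sqrt t)$ is concave and nondecreasing. On $U=(0,\infty)^N$, put

$$Y(a)=\sum_k\frac1{a_k},\qquad G(a,z)=\sum_ka_kZ_k-\psi\Bigl(\sum_ka_kz_k^2\Bigr).$$

These functions are continuous and convex in $a$. For $a=(t,\dots,t)$ we have $G(a,z)\le Nt-r\omega(\sqrt{t/N})$, which is negative for small $t$ by (2.2).

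Taking $z=(1,0,\dots,0)$ in (3.8) gives $\sum_ka_k\le\psi(\sum_ka_k)$. Since $\psi(t)=O(\sqrt t)$ at infinity, the admissible set is bounded. Its intersections with sublevel sets of $Y$ are therefore compact, and $Y$ has an admissible minimizer $a$.

Set $w_k=1/a_k$, so that $\sum_kw_k=E_N^{-2}$. Lemma 2.2 yields finitely many $\mu_i\ge0$, points $z^i\in\Sigma$, and supergradients $\sigma_i\ge0$ of $\psi$ at $t_i=\sum_ka_k(z_k^i)^2$, such that

$$w_k^2=\sum_i\mu_i\bigl(Z_k^i-\sigma_i(z_k^i)^2\bigr),\qquad\psi(t_i)=\sum_ka_kZ_k^i. \tag{3.10}$$

Choose

$$q_{kj}=w_kw_j+\sum_i\mu_i\sigma_iz_k^iz_j^i.$$

By (3.10), $q_k=\sum_i\mu_iZ_k^i$, and hence $q_k-q_{k-1}=\sum_i\mu_iz_k^i$.

Run Algorithm 3.5 on a pair in $\mathcal P(\omega)$. Put

$$W=\sum_kw_k(c_k-p),\qquad x^i=\sum_kz_k^ic_k\in C.$$

From (3.7), (2.1), the convexity of $\varphi$ and (1.3), we obtain

$$\begin{aligned}\|W\|^2+\sum_i\mu_i\sigma_i\|x^i-p\|^2&\le r\sum_i\mu_i\bigl(\varphi(p)-\varphi(x^i)\bigr)\\&\le\sum_i\mu_i\psi\bigl(\|x^i-p\|^2\bigr)\\&\le\sum_i\mu_i\bigl[\psi(t_i)+\sigma_i\bigl(\|x^i-p\|^2-t_i\bigr)\bigr].\end{aligned}$$

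After cancellation, (3.10) gives

$$\|W\|^2\le\sum_i\mu_i\bigl(\psi(t_i)-\sigma_it_i\bigr)=\sum_ka_kw_k^2=E_N^{-2}.$$

Therefore $\|x_N-p\|=E_N^2\|W\|\le E_N$.

For the lower bound, put

$$b_k=a_k+\dots+a_N,\qquad b_{N+1}=0, \tag{3.11}$$

so that $\sum_ka_kZ_k=\sum_kb_kz_k$. Fix $\theta\in(0,1)$ and take $g_{ij}=\theta(b_i-b_j)$. For $i\le k<j$,

$$g_{ij}-g_{ik}=\theta(b_k-b_j)\ge\theta a_k>\theta^2a_k.$$

Thus (3.3) holds for the vector $\theta^2a$. In every realization of $(\theta^2a,g,V)$, the bifunction is generated by the affine function

$$\varphi(x)=-\frac\theta r\sum_{k\le N}b_kz_k. \tag{3.12}$$

Given $x,x'\in C$, write $(\max\{z_k-z_k',0\})_{k\le N}=m\zeta$ with $m\in[0,1]$ and $\zeta\in\Sigma$. Put $d=(\sum_ka_k\zeta_k^2)^{1/2}$. Orthogonality gives $\theta md\le\|x-x'\|$. By (3.8) and (2.2),

$$\varphi(x')-\varphi(x)\le\frac{\theta m}r\sum_kb_k\zeta_k\le\theta m\,\omega(d)\le\omega\bigl(\|x-x'\|\bigr).$$

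Exchanging $x$ and $x'$ proves (3.9). Proposition 3.2 now gives the lower bound $E(\theta^2a)=\theta E_N$, even under (3.9). Let $\theta\to1$. □

We next evaluate $E_N$.

**Corollary 3.8**

(i) *If $\omega\equiv\Delta$, then $E_N=\sqrt{r\Delta}/N$. This value is attained with $q_{kj}=w_k=1$.*

(ii) *If $\omega(t)=Lt$, then*

$$\frac{\pi rL}{(N+1)(N+1+\ln N)}\le E_N\le\frac{\pi rL}{N^2}.$$

(iii) *For every modulus, $\rho(N^2)\le E_N\le4\rho(N^2)$. The upper bound is guaranteed by coefficients independent of $\omega$ and $N$.*

*Proof* (i) Admissibility means $\sum_ka_k\le r\Delta$, so the optimum is $a_k=r\Delta/N$. With the stated coefficients, (3.7) gives

$$N^2\|x_N-p\|^2\le r\bigl(\varphi(p)-\varphi(c_1)\bigr)\le r\Delta.$$

(ii) Use the notation (3.11). By the Cauchy-Schwarz inequality and its equality case, admissibility means

$$X(a):=\sum_k\frac{b_k^2}{a_k}\le r^2L^2.$$

Since $X$ and $Y$ are homogeneous of degrees $1$ and $-1$,

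$$\frac{rL}{E_N}=\inf_{a\in U}\sqrt{X(a)Y(a)}=\frac12\inf_{a\in U}\sum_k\frac{1+b_k^2}{a_k}.$$

Write $b_k=\tan t_k$, where $\pi/2>t_1>\dots>t_{N+1}=0$. Then

$$\frac{1+b_k^2}{a_k}=\frac{\cos t_{k+1}}{\cos t_k\,\sin(t_k-t_{k+1})}\ge\frac1{t_k-t_{k+1}}.$$

The sum of these terms is at least $2N^2/\pi$, which gives the upper bound on $E_N$.

For the choice $t_k=\pi/2-k\eta$ with $\eta=\pi/(2N+2)$, the $k$th term equals

$$\cot\eta+\cot k\eta\le\frac{1+1/k}{\eta}.$$

Summation gives the lower bound.

(iii) The constant vector $a_k=N\rho(N^2)^2$ is admissible, because $Z_k\le1$ and $\sum_kz_k^2\ge1/N$. It gives $E_N\ge\rho(N^2)$.

For the upper bound, take Nesterov's weights [6], defined by $w_0=0$ and $w_k^2-w_k=w_{k-1}^2$ with $w_k\ge1$, and let $q_{kj}=w_kw_j$. Then $q_k-q_{k-1}=w_k$ and $\sum_kw_k=w_N^2\ge N^2/4$. By (3.7) and convexity,

$$w_N^2\|x_N-p\|^2\le r\bigl(\varphi(p)-\varphi(x_N)\bigr)\le r\omega\bigl(\|x_N-p\|\bigr).$$

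Hence $\|x_N-p\|\le\rho(N^2/4)\le4\rho(N^2)$ by (2.3). □

Finally, we return to Reason 2. Fix $x_0\in H$ and $L,D>0$. Consider convex functions $f:H\to\mathbb R$ with an $L$-Lipschitz gradient such that

$$f(x_0)+f^*(p)-\langle p,x_0\rangle\le D, \tag{3.13}$$

where $p$ is the minimum-norm point of the convex set $\overline{\nabla f(H)}$. The left side of (3.13) is the dual divergence used in [8]. If $f$ is bounded below, then $p=0$ and (3.13) reads $f(x_0)-\inf f\le D$.

**Corollary 3.9** *On this class, the minimax error of estimating $p$ from $N$ gradient evaluations is exactly*

$$\frac{\sqrt{LD}}{N-1+1/\sqrt2}. \tag{3.14}$$

*It is attained by a convex combination of the computed gradients. On the subclass of functions bounded below,* (3.14) *is also the least worst-case expected norm of a convex combination of $N$ computed gradients.*

*Proof* Put $h(v)=Lf(x_0+v/L)$. Its gradient $\nabla h(v)=\nabla f(x_0+v/L)$ is nonexpansive, and (3.13) becomes $h(0)+h^*(p)\le LD$. By Lemma 2.3, $\nabla h$ is the proximal mapping of $\varphi=h^*-\frac12\|\cdot\|^2$.

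Run Algorithm 3.5 with $r=1$, $y=0$ and

$$w=(1/\sqrt2,1,\dots,1),\qquad q_{kj}=w_kw_j+\tfrac12\delta_{k1}\delta_{j1}.$$

Then $q_k=1$ for all $k\ge1$, and $c_1=\nabla h(0)$. Since $h^*(c_1)=-h(0)$,

$$\varphi(p)-\varphi(c_1)\le LD+\tfrac12\|c_1-p\|^2+\langle p,c_1-p\rangle.$$

Substitution in (3.7) gives $\|\sum_kw_k(c_k-p)\|^2\le LD$. Dividing by $\sigma^2$, where $\sigma=\sum_kw_k$, proves the upper bound in both statements.

For the lower bound, take $a_k=LD/(\sigma w_k)$. Then $E(a)=\sqrt{LD}/\sigma$ and, in the notation (3.11),

$$b_1-\tfrac12a_1=\sum_kw_k^2a_k=LD.$$

Consider a realization of $(\theta^2a,g,V)$ with $g_{ij}=\theta(b_i-b_j)$, $r=1$ and $y=0$. Let $\varphi$ be given by (3.12) on $C$ and by $+\infty$ elsewhere. Put

$$h=\bigl(\varphi+\tfrac12\|\cdot\|^2\bigr)^*,\qquad f(x)=L^{-1}h\bigl(L(x-x_0)\bigr).$$

Then $\nabla h=T_1$, and its range is $C$ because $\varphi$ is affine on $C$. Since $\|x\|^2=V^2+\|x-p\|^2$ on $C$,

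$$h(0)+h^*(p)=\max\Bigl\{\theta\sum_{k\le N}b_kz_k-\frac{\theta^2}2\sum_{k\le N}a_kz_k^2:\ z\ge0,\ \sum_{k\le N}z_k\le1\Bigr\}.$$

The function being maximized is concave. At $z=(1,0,\dots,0)$ its first partial derivative is nonnegative and at least as large as every other one, because $\theta b_1-\theta^2a_1\ge\theta b_2$. The maximum is therefore

$$\theta b_1-\tfrac12\theta^2a_1\le b_1-\tfrac12a_1=LD.$$

Thus $f$ satisfies (3.13), and Proposition 3.2 gives the lower bound $\theta E(a)$.

For the last statement, take $V=0$. Then $p=0$ and $f$ is bounded below. With probability at least $1-\delta$, all computed gradients lie in $\operatorname{conv}\{s_1,\dots,s_N\}$. By (3.2), every point of this set has norm at least $\theta E(a)$. Letting $\delta\to0$ and $\theta\to1$ finishes the proof. □

With $N$ gradients, the bound of Kim and Fessler [7] is asymptotic to $2\sqrt{LD}/N$. Corollary 3.9 thus answers the question in [8]: in the dimension-free setting, convex combinations cannot improve the order of that bound, and they improve its asymptotic constant by exactly a factor $2$.
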